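\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\P{\mathsf{P}}
\def\E{\mathsf{E}}
\def\1{\mathsf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cx}{\le_{\rm cx}}
\newcommand{\icx}{\le_{\rm icx}}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Convex ordering in the Erlang loss system\\ and the delay of secondary users in cognitive wireless networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary Erlang loss system $M/G/c/c$ whose idle channels serve a queue of secondary users. The number of primary users present at one instant is known to depend on their service time only through its mean. We prove a comparison theorem for the behavior of this system over time. For every number of channels and every load, if the primary service time increases in the convex order, then so do the blocked time, the number of accepted calls and the number of lost calls in every interval. For the blocked time the converse also holds. If secondary users transmit one at a time, their stationary workload increases in the increasing convex order at every stable load.

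We then let secondary users with exponential service times occupy all idle channels. For primary service times with finite variance, the mean secondary delay is monotone in the light-traffic limit. It is monotone in the heavy-traffic limit when the last channel carries at most half an erlang of primary traffic, and an example shows that this can fail without a restriction. Among hyperexponential primary service times no restriction is needed, and the decay rate of the secondary queue is monotone at every stable load.
\end{abstract}

\section{Introduction}

In a cognitive wireless network, unlicensed (secondary) users transmit on the channels that licensed (primary) users leave idle \cite{Akyildiz}. Morozov, Rogozin, Nguyen and Phung-Duc \cite{MRNP} modeled such a network by a modified Erlang loss system. Primary users form an $M/G/c/c$ system and have preemptive priority, and secondary users wait in an infinite buffer. They proved that the stability region depends only on the mean service times. From simulations with exponential and Erlang distributions they also concluded that secondary users wait longer when the primary service time is more variable.

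Behind this observation lies a question about Erlang's model itself. Sevastyanov's insensitivity theorem \cite{Sevastyanov,Takacs,Kelly} describes the system at a single instant. Secondary users, like any system that receives the lost or the accepted calls, are affected by its behavior over an interval, and this behavior is sensitive to the service time distribution. Does it become more variable when the service time does? The usual convexity arguments for queues do not apply, because the dynamics of a multiserver loss system involve order statistics and are not convex in the service times. With non-Poisson or time-varying input, more regular service can even increase blocking \cite{Wolff,DMW}.

The closest comparison results that we know concern models in which channels do not interact. Makowski \cite{Makowski} orders the backlog produced by independent on--off sources, and one such source corresponds to $c=1$. Comparisons for infinite-server, Markov renewal and Markov-modulated inputs are given in \cite{VM,MS,BR}. Shmalo \cite{Shmalo} shows that natural monotonicity statements for queues in a general random environment can be false. For the Erlang system, Bene\v{s} \cite{Benes} found the covariance function under exponential service, and Srikant and Whitt \cite{SW} developed approximations of asymptotic variances under general service.

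In this paper we prove that the stationary Erlang loss system preserves the convex order. The blocked time, the number of accepted calls and the number of lost calls in any interval increase in this order with the service time (Theorems~\ref{th:main} and~\ref{th:iff}). The number of channels and the load are arbitrary, and only a finite mean is required. As far as we know, this is new for every finite $c\ge2$. It follows that, when secondary users transmit one at a time, their workload is monotone at every stable load (Theorem~\ref{th:one}).

We then turn to the setting simulated in \cite{MRNP}, where secondary users have exponential service times and may occupy all idle channels. For primary service times with finite variance, we obtain the following results.
\begin{itemize}
\item The light-traffic limit of the mean waiting time is always monotone in the convex order. The heavy-traffic limit is monotone if the last channel carries at most half an erlang of primary traffic, and it obeys explicit two-moment bounds at every primary load (Theorems~\ref{th:limits} and~\ref{th:mono}).
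\item Among hyperexponential distributions, the heavy-traffic limit is monotone at every primary load. The decay rate of the secondary queue is then monotone at every stable load (Theorem~\ref{th:hyper}).
\item The unrestricted statement is false. With two heavily overloaded channels, constant primary service times cause longer waits near the stability boundary than Erlang service times of order at least four (Proposition~\ref{pr:ex}).
\end{itemize}
We do not determine when the mean waiting time in this setting is monotone at intermediate secondary loads.

The main proof interpolates between two service time distributions, in the spirit of Slepian's comparison of Gaussian processes \cite{Slepian}, and differentiates as in the perturbation analysis of Poisson processes \cite{Last}. The derivative is expressed through the effect of one inserted call. The key point is that this effect is convex in the length of the call. Moving the end of the call changes only the future, moving its beginning changes only the past, and both changes are monotone.

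Section~\ref{sec:model} describes the model and two tools. Section~\ref{sec:var} contains the comparison theorem and its application to secondary users who transmit one at a time. Section~\ref{sec:exp} treats exponential secondary service on all idle channels. Section~\ref{sec:num} gives numerical values and the counterexample, and Section~\ref{sec:concl} concludes.

\section{Description of the system}\label{sec:model}

There are $c\ge1$ channels and two independent Poisson inputs with rates $\lambda_1$ and $\lambda_2$. Class-$i$ customers have i.i.d.\ service times with finite mean $1/\mu_i$, and $\rho_i=\lambda_i/\mu_i$. Class-1 (primary) customers are also called \emph{calls}. Their generic service time $S$ has distribution $G$ on $(0,\infty)$. A call is lost if it finds $c$ calls in progress. Otherwise it is accepted, and it interrupts a class-2 (secondary) customer if no channel is idle. Class-2 customers wait in an infinite buffer and resume interrupted service.

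Let $Q_i(t)$ be the number of class-$i$ customers at time $t$, taken right-continuous. The calls form an $M/G/c/c$ system, which is stationary unless stated otherwise. Put
\[
Z_k=\sum_{i=0}^k\frac{\rho_1^i}{i!},\qquad B=\frac{\rho_1^c}{c!\,Z_c},\qquad \gamma=\lambda_1(1-B),\qquad \Delta=c-\rho_1(1-B).
\]
Thus $B$ is the blocking probability, $\gamma$ is the rate of accepted calls, and $\Delta$ is the mean number of channels left to class 2. The stability condition of \cite{MRNP} is $\rho_2<\Delta$. For $u\le v$ define
\[
U(u,v)=\int_u^v\1(Q_1(y)<c)\,dy,\qquad A(u,v)=\text{the number of calls accepted in }(u,v].
\]
Write $U(t)=U(0,t)$ and $A(t)=A(0,t)$, and let $R(t)$ be the number of calls lost in $(0,t]$. The \emph{blocked time} in $[0,t]$ is $t-U(t)$.

We compare two systems that differ only in the class-1 service time. The second has service time $\wt S$ with distribution $\wt G$ and the same mean, and all its quantities carry a tilde. We write $X\cx Y$ if $\E\varphi(X)\le\E\varphi(Y)$ for all convex $\varphi$, and $X\icx Y$ if this holds for all increasing convex $\varphi$. Recall \cite{MuSt} that $X\icx Y$ if and only if $\E(X-x)^+\le\E(Y-x)^+$ for all $x$. For integrable variables, $X\cx Y$ if and only if $X\icx Y$ and $\E X=\E Y$.

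The first tool is a path comparison of a standard kind, cf.\ \cite{Whitt}. An initial state is a vector $r\in[0,\infty)^c$ of remaining service times, where $0$ denotes a channel without a call.

\begin{lemma}\label{le:mono}
Let $r\le r^*$ coordinatewise. The loss systems started from $r$ and $r^*$ can be coupled so that $U^*(t)\le U(t)$ and $A^*(t)\le A(t)$ for all $t$. If $r$ and $r^*$ have the same positive coordinates, then the starred system also has no more departures in $[0,t)$ than the other, for all $t$.
\end{lemma}

\begin{proof}
Take independent sequences of i.i.d.\ variables $\tau_k$, exponential with rate $\lambda_1$, and $S_k$, with distribution $G$. Put $a_0=0$ and, for $k\ge0$,
\[
d_k=\max\{a_k,\ \text{the $c$th largest of } r_1,\dots,r_c,\,a_1+S_1,\dots,a_k+S_k\},\qquad a_{k+1}=d_k+\tau_{k+1}.
\]
Here $d_k$ is the first instant, from $a_k$ on, at which fewer than $c$ calls are in progress. Since the input is memoryless, the recursion constructs the loss system, with $a_k$ as the $k$th acceptance instant. By induction, all $a_k$ and $d_k$ are nondecreasing in $r$. Hence so are the departure instants, and $U(t)=\sum_{k\ge0}\min\{(t-d_k)^+,\tau_{k+1}\}$ is nonincreasing in $r$.
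\end{proof}

The second tool is the reversibility of the Erlang system \cite{Kelly}, written in terms of a density. Identify a call that arrives at time $a$ and has length $s$ with the interval $[a,a+s)$. Put
\[
\nu(da,ds)=\lambda_1\,da\,G(ds),\qquad \Pi=\sum_{n\ge0}\frac{\nu^{\otimes n}}{n!}.
\]
The measure $\Pi$ lives on finite sets of calls, and it factorizes over disjoint families of calls. The calls covering a given instant have $\nu$-measure $\rho_1$. Those meeting $[0,t]$ have $\nu$-measure $\lambda_1t+\rho_1$.

We use Sevastyanov's theorem in the following form \cite{Sevastyanov,Takacs}: the set $\xi$ of calls in progress at a fixed instant has law $Z_c^{-1}\1(|\xi|\le c)\,\Pi(d\xi)$. In particular, given their number, these calls are i.i.d.

Any finite set $\omega$ of calls determines $Q_1$, $U$ and $A$. Define
\[
w_{u,v}(\omega)=\1\bigl(Q_1\le c\text{ on }[u,v]\bigr)\,e^{-\lambda_1U(u,v)}.
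\]

\begin{lemma}\label{le:law}
Let $0\le x\le t$, and let $\xi$ be a fixed set of at most $c$ calls covering $x$.
\begin{enumerate}
\item[(i)] On sets $\eta^+$ of calls arriving in $(x,t]$, the measure $w_{x,t}(\xi\cup\eta^+)\,\Pi(d\eta^+)$ is the law of the calls accepted by a loss system started at time $x$ from the remaining times of $\xi$.
\item[(ii)] On sets $\eta^-$ of calls ending in $(0,x]$, the measure $w_{0,x}(\eta^-\cup\xi)\,\Pi(d\eta^-)$ is the corresponding law for a loss system run backward in time from $x$, whose initial remaining times are the ages of $\xi$.
\item[(iii)] In the stationary system, the accepted calls that meet $[0,t]$ have law $Z_c^{-1}w_{0,t}(\omega)\,\Pi(d\omega)$. In particular, $Q_1$ is reversible.
\end{enumerate}
\end{lemma}

\begin{proof}
The accepted calls form a marked point process with intensity $\lambda_1\1(Q_1(y-)<c)\,dy\,G(ds)$, and (i) is the usual formula for its likelihood \cite{Bremaud}. Reflection of time preserves $\nu$ and, up to null sets, the weights. This gives (ii). Statement (iii) combines (i) at $x=0$ with Sevastyanov's theorem.
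\end{proof}

\section{Variability analysis}\label{sec:var}

We state the main result for maxima over intervals with a common right end, since this is the form needed for queues.

\begin{theorem}\label{th:main}
Let $S\cx\wt S$, and let $X$ be any of $U$, $-U$, $A$, $-A$. Then for all $t>0$, all $u_1,\dots,u_n\in[0,t]$ and all real $y_1,\dots,y_n$,
\begin{equation}\label{eq:main}
\max_{j}\{y_j+X(u_j,t)\}\ \icx\ \max_{j}\{y_j+\wt X(u_j,t)\}.
\end{equation}
\end{theorem}

\begin{proof}
A constant can be subtracted from all $y_j$, so it suffices to compare the expectations of
\[
\Phi=\Bigl(\max_j\{y_j+X(u_j,t)\}\Bigr)^+ .
\]
This is a function of the set $\omega$ of accepted calls meeting $[0,t]$, and $0\le\Phi(\omega)\le\mathrm{const}\cdot(1+|\omega|)$.

\emph{Step 1: interpolation.} For $\theta\in[0,1]$ let $G_\theta=(1-\theta)G+\theta\wt G$, with corresponding measures $\nu_\theta$ and $\Pi_\theta$. All $G_\theta$ have the same mean, so $Z_c$ does not depend on $\theta$. By Lemma~\ref{le:law}(iii), the expectation of $\Phi$ under $G_\theta$ is
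\[
m(\theta)=\frac1{Z_c}\sum_{k\ge0}\frac1{k!}\int\Phi\,w_{0,t}\,d\nu_\theta^{\otimes k},
\]
where the integrals run over calls meeting $[0,t]$. Each term is a polynomial in $\theta$. Since $\nu_\theta$ has mass $\lambda_1t+\rho_1$ on these calls and $w_{0,t}\le1$, the differentiated series converges uniformly. Hence
\begin{equation}\label{eq:der}
m'(\theta)=\lambda_1\bigl(\E H(\wt S)-\E H(S)\bigr),\qquad H(s)=\int_{-\infty}^{\infty}h(a,a+s)\,da,
\end{equation}
where
\[
h(a,b)=\frac1{Z_c}\int(\Phi\,w_{0,t})\bigl(\omega\cup\{[a,b)\}\bigr)\,\Pi_\theta(d\omega)
\]
if $[a,b)$ meets $[0,t]$, and $h(a,b)=0$ otherwise. The function $h$ is bounded, so $0\le H(s)\le\mathrm{const}\cdot(1+s)$. It remains to show that, for each fixed $\theta$, the function $H$ is convex on $(0,\infty)$. Then $m'\ge0$ by \eqref{eq:der}, and $m(0)\le m(1)$.

\emph{Step 2: reduction to the two ends of a call.} We shall prove that for all $a<b$ and $\delta>0$,
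\begin{equation}\label{eq:rect}
h(a-\delta,b+\delta)-h(a-\delta,b)-h(a,b+\delta)+h(a,b)\ge0 .
\end{equation}
Putting $b=a+s$ and integrating over $a$ then gives $H(s+2\delta)-2H(s+\delta)+H(s)\ge0$. A locally bounded midpoint convex function is convex.

If $a\le0$, replacing $a$ by $a-\delta$ changes neither $Q_1$ on $[0,t]$ nor the arrivals in $(0,t]$. The left side of \eqref{eq:rect} is then zero. The same holds if $b>t$. So assume $0<a<b\le t$ and fix $x\in(a,b)$. All four calls in \eqref{eq:rect} cover $x$.

\emph{Step 3: cutting the path at $x$.} Let $\iota$ be one of the four calls. Split $\omega$ into the calls $\eta^-$ ending in $(0,x]$, the calls $\xi$ covering $x$, and the calls $\eta^+$ arriving in $(x,t]$. Since $Z_{c-1}/Z_c=1-B$,
\begin{align*}
\frac{w_{0,t}(\omega\cup\{\iota\})}{Z_c}\,\Pi_\theta(d\omega)
={}&(1-B)\cdot\frac{\1(|\xi|\le c-1)}{Z_{c-1}}\,\Pi_\theta(d\xi)\\
&\times w_{0,x}(\eta^-\cup\xi\cup\{\iota\})\,\Pi_\theta(d\eta^-)\\
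&\times w_{x,t}(\xi\cup\{\iota\}\cup\eta^+)\,\Pi_\theta(d\eta^+).
\end{align*}
By Lemma~\ref{le:law}, the value of $h$ at $\iota$ is therefore $1-B$ times the expectation of $\Phi$ in the following experiment. Draw $\xi$ from the stationary law of the system with $c-1$ channels. This law does not depend on $\iota$. Given $\xi$, run two independent $c$-channel systems from $\xi\cup\{\iota\}$ at time $x$, one forward and one backward.

The forward run depends on $\iota$ only through its right end, and the backward run only through its left end. We can thus realize all four experiments with one $\xi$, two forward runs and two backward runs. Couple the two forward runs by Lemma~\ref{le:mono}. Independently of them given $\xi$, couple the two backward runs in the same way.

\emph{Step 4: the sign.} Write $\Phi=(\zeta+\max\{\alpha,\beta\})^+$, where
\[
\alpha=\max_{u_j\le x}\{y_j+X(u_j,x)\},\qquad \beta=\max_{u_j>x}\{y_j-X(x,u_j)\},\qquad \zeta=X(x,t),
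\]
and an empty maximum is $-\infty$. The variable $\alpha$ is determined by the backward run, and $(\beta,\zeta)$ by the forward run. If no $u_j$ lies in $[0,x]$, then $\Phi$ does not depend on the backward run and \eqref{eq:rect} is an equality. Assume therefore that $\alpha$ is finite.

Note that $A(u,x)$ is the number of \emph{departures} of the backward run during its first $x-u$ time units. Let $X=-U$ or $X=-A$. By Lemma~\ref{le:mono}, moving the left end from $a$ to $a-\delta$ changes $\alpha$ to some $\alpha^*\ge\alpha$. Moving the right end from $b$ to $b+\delta$ gives $\zeta^*\ge\zeta$ and $\beta^*\le\beta$. The mixed difference of the four values of $\Phi$, with the signs of \eqref{eq:rect}, equals
\[
\int_\alpha^{\alpha^*}\Bigl[\1\bigl(z>\max\{\beta^*,-\zeta^*\}\bigr)-\1\bigl(z>\max\{\beta,-\zeta\}\bigr)\Bigr]dz\ \ge\ 0 .
\]
For $X=U$ or $X=A$, all three inequalities are reversed, and the oriented integral is again nonnegative. Taking expectations proves \eqref{eq:rect}.
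\end{proof}

Next we show that the convex order is exactly the right assumption.

\begin{theorem}\label{th:iff}
Fix any $c\ge1$ and $\lambda_1>0$, and let $\E S=\E\wt S<\infty$. Then $S\cx\wt S$ if and only if
\[
t-U(t)\ \cx\ t-\wt U(t)\qquad\text{for all }t>0 .
\]
In this case also $A(t)\cx\wt A(t)$ and $R(t)\cx\wt R(t)$ for all $t>0$.
\end{theorem}

\begin{proof}
Let $S\cx\wt S$. The means $\E U(t)=(1-B)t$ and $\E A(t)=\gamma t$ are the same in both systems. So Theorem~\ref{th:main} with $n=1$ and $u_1=0$ gives the convex order of $t-U(t)$ and of $A(t)$. Given the accepted calls, $R(t)$ is Poisson with mean $\lambda_1(t-U(t))$. The expectation of a convex function of a Poisson variable is convex in its mean, hence $R(t)\cx\wt R(t)$.

Conversely, suppose that the blocked times are ordered. The convex functions $(1-kU(t))^+$, with $k\to\infty$, give $\P(U(t)=0)\le\P(\wt U(t)=0)$. Up to a null set, $U(t)=0$ means that $c$ calls are in progress at time $0$ and all of them last until $t$. By Sevastyanov's theorem,
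\[
\P(U(t)=0)=B\,\bigl(\mu_1\E(S-t)^+\bigr)^c .
\]
Thus $\E(S-t)^+\le\E(\wt S-t)^+$ for all $t>0$, which means $S\cx\wt S$.
\end{proof}

\begin{remark}
For a given mean, constant service times minimize all three quantities of Theorem~\ref{th:iff} in the convex order. A service time that is new better than used in expectation is smaller in this order than the exponential one with the same mean, and one that is new worse than used in expectation is larger \cite{MuSt}. The Markovian model therefore gives upper bounds for the first class and lower bounds for the second.
\end{remark}

\subsection{Secondary users who transmit one at a time}

Suppose that the secondary users share one transceiver, which can be tuned to any channel. They are then served one at a time, in order of arrival and with resumption, whenever $Q_1<c$. For $c=1$ this is the model of \cite{MRNP}. Let $V$ be the stationary class-2 workload and $D$ the stationary sojourn time of a class-2 customer.

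\begin{theorem}\label{th:one}
Let $S\cx\wt S$ and $\rho_2<1-B$. In the system with one secondary transceiver, $V\icx\wt V$ for every class-2 service time distribution. If this distribution is exponential, then also $D\icx\wt D$.
\end{theorem}

\begin{proof}
Let $V_2(u,v)$ be the class-2 work arriving in $(u,v]$. By Loynes' construction \cite{Loynes}, the work remaining at time $0$ of the customers who arrived by time $-d\le0$ is
\[
V_d=\Bigl(\sup_{u\le-d}\{V_2(u,-d)-U(u,0)\}\Bigr)^+ ,
\]
and $V=V_0$. The supremum may be restricted to a countable dense set of points $u$ that contains $-d$. Condition on the class-2 input, which is independent of the calls. By stationarity, Theorem~\ref{th:main} with $X=-U$ applies to every finite set of such points. Monotone convergence gives $V_d\icx\wt V_d$, with infinite expectations allowed.

The mean number of class-2 customers present at time $0$ who arrived by time $-d$ is $\lambda_2\E(D-d)^+$. Under exponential service, each of them has mean remaining work $1/\mu_2$. Hence $\E V_d=\rho_2\E(D-d)^+$, and the second claim follows.
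\end{proof}

\section{Exponential service times of secondary users}\label{sec:exp}

We return to the system of Section~\ref{sec:model}, where class 2 may use all $c-Q_1(t)$ channels. Throughout this section, class-2 service times are exponential with a fixed rate $\mu_2$, the class-1 service times have finite second moments, and $\rho_2<\Delta$. Let $Q_2$ denote the stationary number of class-2 customers. As in \cite{MRNP}, the mean waiting time includes interruptions:
\[
\E W_q=\frac{\E Q_2}{\lambda_2}-\frac1{\mu_2}.
\]

The results involve the constant
\begin{equation}\label{eq:F}
F=\frac{B\Delta}{1-B}.
\end{equation}
By the Erlang recursion, $F=\rho_1(B_{c-1}-B)$, where $B_{c-1}$ is the blocking probability with $c-1$ channels. Thus $F\in(0,1)$ is the primary traffic carried by the last channel when each call takes the lowest-numbered channel not held by another call.

\begin{theorem}\label{th:limits}
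The limits
\[
\sigma^2=\lim_{t\to\infty}\frac1t\Var\int_0^tQ_1(y)\,dy,\qquad v=\lim_{t\to\infty}\frac1t\Var U(t)
\]
exist and satisfy
\begin{gather}
\sigma^2=\rho_1^2\,v+\gamma(1-2F)\,\E S^2,\label{eq:id}\\
\gamma(1-F)^2\,\E S^2\ \le\ \sigma^2\ \le\ \gamma(1-F)\,\E S^2.\label{eq:bounds}
\end{gather}
Moreover, $\E W_q<\infty$ and
\begin{align}
\lim_{\rho_2\uparrow\Delta}(\Delta-\rho_2)\,\E W_q&=\frac1{\mu_2}+\frac{\sigma^2}{2\Delta},\label{eq:heavy}\\
\lim_{\rho_2\downarrow0}\E W_q&=\int_0^\infty\E e^{-\mu_2U(t)}\,dt-\frac1{\mu_2}.\label{eq:light}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: existence of the variances.} The class-1 process regenerates whenever $Q_1$ becomes $0$. Let $T$ be the generic cycle length and $T_0$ the first regeneration instant after time $0$. A busy period of the loss system is no longer than that of the $M/G/\infty$ system with the same input. The latter has a finite second moment when $\E S^2<\infty$ \cite{Daley}. Hence $\E T^2<\infty$ and $\E T_0<\infty$.

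Let $g$ be a function on $\{0,\dots,c\}$ with $\E g(Q_1(0))=0$. Then, as in \cite{Smith},
\begin{equation}\label{eq:cycle}
\lim_{t\to\infty}\frac1t\Var\int_0^tg(Q_1(y))\,dy=\frac{1}{\E T}\,\E\Bigl(\int_{\rm cycle}g(Q_1(y))\,dy\Bigr)^2 .
\end{equation}
Indeed, by Wald's identity, the integral over all cycles that begin in $(0,t]$ has second moment equal to $t$ times the right side. It differs from the integral over $[0,t]$ by at most $\max|g|$ times the sum of $\min\{T_0,t\}$ and the longest of these cycles. Both summands have second moment $o(t)$. In particular, $\sigma^2$ and $v$ exist.

\emph{Step 2: the identity \eqref{eq:id}.} Let $S_k$ be the length of the $k$th call accepted after time $0$. For $\psi\in L^2(G)$, the process
\[
M_\psi(t)=\sum_{k\le A(t)}\psi(S_k)-\lambda_1\E\psi(S)\,U(t)
\]
is a compensated sum over the accepted calls. It is a martingale with $\E M_\psi(t)^2=\gamma t\,\E\psi(S)^2$. Write $M$ for the case $\psi(s)=s$. With $C(t)=\int_0^tQ_1(y)\,dy$ and the class-1 workload $W_1$, the balance of work reads
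\begin{equation}\label{eq:balance}
C(t)=M(t)+\rho_1U(t)+W_1(0)-W_1(t).
\end{equation}
The last difference has second moment $o(t)$. To see this, note that each of the at most $c$ initial calls contributes $\min\{r,t\}$, where its remaining time $r$ has a finite mean. At most $c$ later calls are in progress at time $t$, and the squares of their remaining times have expected sum at most $\lambda_1\int_0^t\E[((S-y)^+)^2]\,dy=o(t)$.

Now let $\psi$ be bounded, and replace $\lambda_1G(ds)$ by $(1+\varepsilon\psi(s))\lambda_1G(ds)$ for small $\varepsilon$. The new system has load $\rho_1+\varepsilon\lambda_1\E[S\psi(S)]$. By Lemma~\ref{le:law}(iii), its likelihood ratio on $[0,t]$ is proportional to
\[
e^{-\varepsilon\lambda_1\E\psi(S)\,U(t)}\prod_{[a,a+s)\in\omega}(1+\varepsilon\psi(s)).
\]
Differentiate the equality $\E U(t)=(1-B)t$ at $\varepsilon=0$. This is allowed because $|\omega|$ has all exponential moments. The initial calls add a bounded term to the derivative of the log-likelihood, and its covariance with $U(t)$ is $O(\sqrt t)$. Therefore
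\[
\Cov(U(t),M_\psi(t))=-t\,\lambda_1\E[S\psi(S)]\,\frac{dB}{d\rho_1}+O(\sqrt t).
\]
Erlang's formula gives $\rho_1\,dB/d\rho_1=B\Delta=(1-B)F$. Take $\psi(s)=\min\{s,k\}$, and note that
\[
|\Cov(U(t),M(t)-M_\psi(t))|^2\le\gamma t\,\E[((S-k)^+)^2]\,\Var U(t).
\]
Letting $t\to\infty$ and then $k\to\infty$, we obtain
\begin{equation}\label{eq:cov}
\lim_{t\to\infty}\frac{\rho_1}{t}\Cov(U(t),M(t))=-\gamma F\,\E S^2 .
\end{equation}
Taking variances in \eqref{eq:balance} proves \eqref{eq:id}.

\emph{Step 3: the bounds \eqref{eq:bounds}.} By \eqref{eq:balance} and \eqref{eq:cov}, $t^{-1}\Cov(C(t),M(t))\to\gamma(1-F)\E S^2$. The Cauchy--Schwarz inequality gives the lower bound.

Given $Q_1(x)=i$, the remaining times at $x$ are i.i.d., with a law that does not depend on $i$. By Lemma~\ref{le:mono}, $\E[U(x,t)\mid Q_1(x)=i]$ is nonincreasing in $i$. By reversibility, so is $\E[U(0,x)\mid Q_1(x)=i]$. Hence $\Cov(Q_1(x),U(t))\le0$ for $x\in[0,t]$, and so $\Cov(C(t),U(t))\le0$. The upper bound follows because, by \eqref{eq:balance},
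\[
\sigma^2=\lim_{t\to\infty}t^{-1}\bigl[\Cov(C(t),M(t))+\rho_1\Cov(C(t),U(t))\bigr].
\]

\emph{Step 4: heavy traffic.} Generate potential class-2 departures at rate $\mu_2(c-Q_1(t))$, each with a uniform mark in $\{1,\dots,c-Q_1(t)\}$. Such an event decreases $Q_2$ if its mark is at most $Q_2$. Let $Q^\circ$ have the same arrivals and decrease at every potential departure at which it is positive. If both start at $0$, then
\begin{equation}\label{eq:pool}
Q^\circ(t)\le Q_2(t)\le Q^\circ(t)+c,
\end{equation}
because the difference can grow only when $Q_2<c$. Let $Y(t)$ be the number of class-2 arrivals minus the number of potential departures in $(0,t]$. By Loynes' construction and the reversibility of $Q_1$, the stationary $Q^\circ$ is distributed as $\sup_{t\ge0}Y(t)$.

Put $\varepsilon=\Delta-\rho_2$. Let $\chi_k$ be the increment of $Y$, and $N_k$ the number of class-2 arrivals, in the $k$th cycle after $T_0$. Conditioning on $Q_1$ and using \eqref{eq:cycle}, we get
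\[
\E\chi_1=-\varepsilon\mu_2\E T,\qquad \lim_{\varepsilon\downarrow0}\E\chi_1^2=(2\mu_2\Delta+\mu_2^2\sigma^2)\,\E T .
\]
The variables $|\chi_1|$ and $N_1$ are stochastically dominated by one square integrable variable, uniformly in $\varepsilon$.

Let $K$ be the maximum of a random walk with square integrable step $\chi$ and negative drift. Kingman's identities \cite{Kingman}, \cite[Ch.~X]{Asmussen} state that, for $\chi$ independent of $K$,
\[
2|\E\chi|\,\E K=\E\chi^2-\E[((K+\chi)^-)^2],\qquad \E(K+\chi)^-=|\E\chi| .
\]
Apply them to the maximum $K_\delta$ of the walk with steps $\chi_k+\delta\varepsilon$, where $0\le\delta<\mu_2\E T$. The variable $(K+\chi)^-$ is at most $\chi^-$ and its mean tends to $0$, so its second moment tends to $0$ by uniform integrability. Thus
\begin{equation}\label{eq:king}
\lim_{\varepsilon\downarrow0}\varepsilon\,\E K_\delta=\frac{(2\mu_2\Delta+\mu_2^2\sigma^2)\,\E T}{2(\mu_2\E T-\delta)} .
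\end{equation}
Let $J$ be the number of jumps of $Y$ in $[0,T_0]$. Its mean is bounded in $\varepsilon$, and for $\delta>0$,
\[
K_0-J\ \le\ \sup_{t\ge0}Y(t)\ \le\ J+K_\delta+\sup_{k\ge0}(N_{k+1}-k\delta\varepsilon).
\]
For every $\ell>0$, the mean of the last supremum is at most
\[
\ell+\sum_{k\ge0}\E(N_1-\ell-k\delta\varepsilon)^+\le\ell+\E N_1+\frac{\E[((N_1-\ell)^+)^2]}{2\delta\varepsilon}.
\]
This shows that $\E Q_2<\infty$. Multiply by $\varepsilon$, and let $\varepsilon\to0$, then $\ell\to\infty$, then $\delta\to0$. By \eqref{eq:pool} and \eqref{eq:king}, $\varepsilon\,\E Q_2\to\Delta+\mu_2\sigma^2/2$. Since $\lambda_2\to\mu_2\Delta$, this is \eqref{eq:heavy}.

\emph{Step 5: light traffic.} The law of $(Q_1,Q_2)$ does not depend on which class-2 customers are served, so we give the available channels to the oldest ones. A customer arriving at time $0$ sees the stationary state. Let $\vartheta(j)$ be its mean sojourn time, given the class-1 path and $j$ class-2 customers ahead. This function is nondecreasing in $j$ and does not depend on $\lambda_2$. By Little's law, $\E W_q+1/\mu_2=\E\vartheta(Q_2(0))$.

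Fix one stable arrival rate, and obtain all smaller rates by thinning in the construction of Step 4. Then $Q_2(0)$ decreases as $\lambda_2\downarrow0$. It is eventually $0$, because the original class-2 queue was empty at some time in the past and has had finitely many arrivals since. By dominated convergence, $\E\vartheta(Q_2(0))\to\E\vartheta(0)$. A customer with nobody ahead is served whenever $Q_1<c$, so it is still present at time $t$ with probability $\E e^{-\mu_2U(t)}$. This proves \eqref{eq:light}.
\end{proof}

Identity \eqref{eq:id} writes the variance that governs the delay as the sum of a term controlled by Theorem~\ref{th:iff} and an explicit term. This gives the following comparison.

\begin{theorem}\label{th:mono}
Let $S\cx\wt S$ and $\E\wt S^2<\infty$.
\begin{enumerate}
\item[(i)] For all $c$ and $\rho_1$, $\ \lim_{\rho_2\downarrow0}\E W_q\le\lim_{\rho_2\downarrow0}\E\wt W_q$.
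\item[(ii)] For all $c$ and $\rho_1$,
\[
\lim_{\rho_2\uparrow\Delta}(\Delta-\rho_2)\bigl(\E\wt W_q-\E W_q\bigr)\ \ge\ \frac{\gamma(1-2F)}{2\Delta}\,\bigl(\Var\wt S-\Var S\bigr).
\]
Hence the heavy-traffic limit is monotone if $F\le1/2$. If $F<1/2$ and $\wt G\ne G$, then $\E W_q<\E\wt W_q$ for all $\rho_2$ close enough to $\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:iff} gives $\E e^{-\mu_2U(t)}\le\E e^{-\mu_2\wt U(t)}$ and $v\le\wt v$. Now (i) follows from \eqref{eq:light}, and (ii) from \eqref{eq:id} and \eqref{eq:heavy}. Finally,
\[
\Var\wt S-\Var S=2\int_0^\infty\bigl[\E(\wt S-x)^+-\E(S-x)^+\bigr]\,dx,
\]
which is positive unless $\wt G=G$.
\end{proof}

\subsection{Hyperexponential service times of primary users}

A hyperexponential distribution is a finite mixture of exponential distributions. In this class the condition on $F$ can be dropped, and we also obtain a result at every stable secondary load. The proof again rests on the convexity of the effect of one call, which now comes from self-adjointness.

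\begin{theorem}\label{th:hyper}
Let $S\cx\wt S$ be hyperexponential, and let $c$ and $\rho_1$ be arbitrary. Then $\sigma^2\le\wt\sigma^2$, so the heavy-traffic limits \eqref{eq:heavy} are ordered. For every $0<\rho_2<\Delta$, the decay rate
\[
\eta=-\lim_{j\to\infty}j^{-1}\log\P(Q_2\ge j)
\]
exists, and $0<\wt\eta\le\eta$.
\end{theorem}

\begin{proof}
For a function $g$ on $\{0,\dots,c\}$ put
\[
\Lambda(g)=\lim_{t\to\infty}\frac1t\log\E\exp\int_0^tg(Q_1(y))\,dy .
\]
We first show that
\begin{equation}\label{eq:Lam}
\Lambda(g)\le\wt\Lambda(g)\qquad\text{for every }g.
\end{equation}

Let $\alpha_1,\dots,\alpha_m$ be the rates that occur in $G$ or $\wt G$, with weights $p_k\ge0$ and $\wt p_k\ge0$. Let $n=(n_1,\dots,n_m)$ count the calls of each rate, let $|n|=\sum_k n_k$, and let $e_k$ be the unit vectors. For the weights $q_k=(1-\theta)p_k+\theta\wt p_k$, the generator on $\{|n|\le c\}$ is
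\[
L_\theta f(n)=\lambda_1\1(|n|<c)\sum_kq_k[f(n+e_k)-f(n)]+\sum_kn_k\alpha_k[f(n-e_k)-f(n)].
\]
Let $\Lambda_\theta$ be the Perron eigenvalue of $L_\theta+g(|n|)$. It is continuous in $\theta\in[0,1]$.

For $0<\theta<1$ the chain is irreducible, and it is reversible with respect to $\pi(n)=\prod_k(\lambda_1q_k/\alpha_k)^{n_k}/n_k!$. Let $f>0$ be the Perron eigenvector with $\sum_n\pi(n)f(n)^2=1$. On $\{|n|\le c-1\}$ put $f_k(n)=f(n+e_k)$, and let $\langle\cdot,\cdot\rangle$ be the inner product with weight $\pi$ on this smaller set. First-order perturbation of a simple eigenvalue gives
\[
\frac{d\Lambda_\theta}{d\theta}=\lambda_1\sum_k(\wt p_k-p_k)\langle f,f_k\rangle .
\]
Let $L^-_\theta$ be the generator with $c-1$ channels, and put $\Gamma=L^-_\theta+g(|n|+1)-\Lambda_\theta$. This operator is self-adjoint. The eigenvalue equation at the state $n+e_k$ reads $(\alpha_k-\Gamma)f_k=\alpha_kf$. Taking the inner product with the positive Perron eigenvector of $\Gamma$, we see that
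\begin{equation}\label{eq:gap}
\text{the largest eigenvalue of $\Gamma$ is smaller than every $\alpha_k$.}
\end{equation}
Hence $f_k=\int_0^\infty\alpha_ke^{-\alpha_ks}e^{s\Gamma}f\,ds$, and
\[
\frac{d\Lambda_\theta}{d\theta}=\lambda_1\int_0^\infty\langle f,e^{s\Gamma}f\rangle\,(\wt G-G)(ds).
\]
By the spectral theorem, the integrand is a nonnegative combination of exponentials in $s$. It is therefore convex, and $\Lambda_0\le\Lambda_1$.

At $\theta=0$ and $\theta=1$ some weights may vanish. The matrix is then block triangular, with blocks indexed by the numbers of calls whose rates have weight zero. At $\theta=0$, the block without such calls has Perron eigenvalue $\Lambda(g)$, so $\Lambda(g)\le\Lambda_0$.

For $\theta=1$, let $\wt\Lambda^{(j)}$ be the Perron eigenvalue for $\wt G$, $c-j$ channels and the function $g(\cdot+j)$. Put $\alpha_*=\min_k\alpha_k$. A block with $j$ calls of weight zero has Perron eigenvalue at most $\wt\Lambda^{(j)}-j\alpha_*$. The rate $\alpha_*$ occurs in $\wt G$, since $\E(S-x)^+\le\E(\wt S-x)^+$ for large $x$. Applying \eqref{eq:gap} to $\wt G$ with $c-j$ channels gives $\wt\Lambda^{(j+1)}<\wt\Lambda^{(j)}+\alpha_*$ for $0\le j<c$. Hence $\Lambda_1=\wt\Lambda^{(0)}=\wt\Lambda(g)$, and \eqref{eq:Lam} follows.

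For $g(i)=zi$ we have $\Lambda(g)=(c-\Delta)z+\sigma^2z^2/2+o(z^2)$ as $z\to0$ \cite[Ch.~XI]{Asmussen}. Thus \eqref{eq:Lam} implies $\sigma^2\le\wt\sigma^2$.

The process $Y$ from the proof of Theorem~\ref{th:limits} is now Markov additive, with cumulant function
\[
\kappa(z)=\lambda_2(e^z-1)+\Lambda(g_z),\qquad g_z(i)=\mu_2(c-i)(e^{-z}-1).
\]
This function is convex, $\kappa(0)=0$, $\kappa'(0)=\lambda_2-\mu_2\Delta<0$, and $\kappa(z)\to\infty$ as $z\to\infty$. Let $\eta$ be its positive root and $f$ the corresponding Perron eigenvector. Then $f(n(t))e^{\eta Y(t)}$ is a martingale. Since $Y$ has unit jumps and tends to $-\infty$, optional stopping shows that $e^{\eta j}\P(\sup_tY(t)\ge j)$ stays between two positive constants. By \eqref{eq:pool}, $\eta$ is the decay rate of $Q_2$. Finally, $\kappa\le\wt\kappa$ by \eqref{eq:Lam}, so $\wt\eta\le\eta$.
\end{proof}

\section{Examples and numerical insights}\label{sec:num}

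By \eqref{eq:F}, the condition $F\le1/2$ is equivalent to $B\le1/(2\Delta+1)$. The table gives values from Erlang's formula for the channel numbers used in \cite{MRNP}.

\begin{center}
\begin{tabular}{c|ccc|cc}
$c$ & 2 & 2 & 2 & 5 & 5\\ \hline
$\rho_1$ & 0.25 & 1 & 1.8 & 2 & 4.4\\
$B$ & 0.024 & 0.200 & 0.367 & 0.037 & 0.234\\
$F$ & 0.044 & 0.300 & 0.497 & 0.117 & 0.499
\end{tabular}
\end{center}

Thus the condition still holds when $36\%$ of the calls are lost on two channels, or $23\%$ on five. The first column corresponds to the parameters $\lambda_1=1$, $\mu_1=4$ of \cite{MRNP}. There the two sides of \eqref{eq:bounds} differ by less than $5\%$, so two moments determine the heavy-traffic delay to this accuracy for every $G$.

For large systems with $c=\rho_1+\beta\sqrt{\rho_1}+O(1)$, it is known \cite{Jagerman} that $\sqrt{\rho_1}\,B\to b(\beta)$, the ratio of the standard normal density to the standard normal distribution function at $\beta$. Hence $F\to b(\beta)(b(\beta)+\beta)$, which is about $0.486$ at $\beta=0.6$. A small square-root margin of channels therefore suffices.

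We now show that Theorem~\ref{th:mono}(ii) needs some restriction to yield monotonicity. In overload, constant service times keep the relative phases of the channels nearly fixed for a long time. Liu and Whitt \cite{LW} studied such nearly periodic behavior in many-server queues.

\begin{proposition}\label{pr:ex}
Let $c=2$ and $S\equiv1$, and let $\wt S$ be Erlang of order $k\ge4$ with mean $1$, so that $S\cx\wt S$. Let class-2 service times be exponential. If $\lambda_1$ is large enough, then $\E W_q>\E\wt W_q$ for all $\rho_2$ close enough to $\Delta$.
\end{proposition}

\begin{proof}
Write $\lambda=\lambda_1=\rho_1$, $Z=1+\lambda+\lambda^2/2$ and $\bar Q=\E Q_1(0)=\lambda(1+\lambda)/Z$. By \eqref{eq:heavy}, it suffices to show that $\sigma^2>\wt\sigma^2$ for large $\lambda$.

\emph{Constant service.} Define a bounded function of the remaining times by $f(\varnothing)=0$ and, for $0<x\le y\le1$,
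\[
f(x)=\frac{(1+\lambda)x+\lambda^2x(1-x)/2}{Z},\qquad f(x,y)=\frac{(2+\lambda)x}{Z}+f(y-x).
\]
Along a path, $f$ is continuous at departures. An accepted call makes it jump by $(1+\lambda)/Z$ from the empty state, and by $(1+\lambda(1-x))/Z$ from the state with one call of remaining time $x$. The drift of $f$, including the compensator of its jumps, equals
\[
\frac{\lambda(1+\lambda)}{Z},\qquad \frac{\lambda^2/2-1}{Z},\qquad -\frac{2+\lambda}{Z}
\]
when $Q_1=0,1,2$ respectively. In each case this is $\bar Q-Q_1$. So $f+\int_0^t(Q_1(u)-\bar Q)\,du$ is a martingale, and $\sigma^2$ is the mean sum of its squared jumps per unit time. Given $Q_1=1$, the remaining time is uniform on $(0,1)$. Hence, as $\lambda\to\infty$,
\[
\sigma^2=\frac{\lambda}{Z^3}\Bigl[(1+\lambda)^2+\lambda\int_0^1(1+\lambda x)^2dx\Bigr]\sim\frac{8}{3\lambda^2}.
\]

\emph{Erlang service.} As $\lambda\to\infty$ we have $\gamma\to2$ and $F\to1$. Then $\wt\sigma^2\to0$ by \eqref{eq:bounds}, and \eqref{eq:id} gives
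\[
\lambda^2\wt v\to2\E\wt S^2=2(1+1/k).
\]
Let $v_0$ be the asymptotic variance of the time spent in state $0$. Since $2-Q_1=\1(Q_1<2)+\1(Q_1=0)$, we have $|\wt\sigma-\sqrt{\wt v}\,|\le\sqrt{v_0}$.

To bound $v_0$, drive the service phases on each channel by a Poisson clock of rate $k$. Take $\lambda\ge1$ and start from any state. Consider the event that in $[0,1/2]$ there are no ticks and at least two arrivals, and that in $(1/2,1]$ each clock brings its call exactly to the last phase. Its probability is bounded below by a positive constant that depends only on $k$. After this event, with probability at least a constant times $k/(k+\lambda)$, both calls end within two time units and no call is accepted in between.

So the system empties within three time units with probability at least $\mathrm{const}/\lambda$, from every state. It follows that $\E T^2=O(\lambda^2)$, while $\E T=Z/\lambda$. The time $\tau$ spent in state $0$ during a cycle is exponential with rate $\lambda$. By \eqref{eq:cycle},
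\[
v_0=\frac{\E(\tau-T/Z)^2}{\E T}=O(\lambda^{-3}).
\]
Therefore $\lambda^2\wt\sigma^2\to2(1+1/k)\le5/2<8/3$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have proved that the stationary Erlang loss system transfers the convex order from the service time to the blocked time and to the numbers of accepted and lost calls, for every number of channels and every load. For secondary users who transmit one at a time, more variable primary service therefore increases the workload at every stable load.

For secondary users with exponential service who occupy all idle channels, and primary service times with finite variance, the monotonicity observed in \cite{MRNP} holds for the convex order in the light-traffic limit. It holds in the heavy-traffic limit if the last channel carries at most half an erlang or if both primary distributions are hyperexponential. It can fail when the primary system is heavily overloaded. Conditions for monotonicity of the mean waiting time at intermediate secondary loads remain to be found.

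\end{document}
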